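# A Recurrent Network with Gaussian Weights Samples the Universal Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Valle-Pérez et al. (2019) observed that randomly initialised neural networks favour simple functions, and compared this bias to the universal prior of algorithmic information theory. We show that for a gated recurrent network the comparison is exact up to a constant. For an LSTM of fixed size with linear cell output, we prove that: (i) it is Turing complete on a set of parameters with non-empty interior; and (ii) if its parameters are independent Gaussians, the probability that its greedy output begins with a string $x$ is within constant factors of Solomonoff's prior $M(x)$, for every $x$. Consequently every computable sequence is generated exactly with positive probability, and Bayesian inference over these finitely many weights predicts every computable source with bounded regret.

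## 1 Introduction

Drawing the weights of a network at random defines a prior over its behaviours. A prominent explanation of generalisation holds that this prior resembles the universal prior of Solomonoff (1978), in which a behaviour with a $k$-bit program has probability about $2^{-k}$ (Dingle et al., 2018; Valle-Pérez et al., 2019; Mingard et al., 2025). One half of this picture is automatic, because no samplable prior gives much more weight to anything than the universal one. Learning guarantees need the other half, that *every* simple behaviour is likely. Can a fixed network with ordinary Gaussian weights have this property?

To our knowledge, all earlier results change either the prior or the measure of simplicity. Buzaglo et al. (2024) bound the probability of a function in a quantised network through the size of a teacher network. Grau-Moya et al. (2024) train networks to imitate the universal prior. Shaw et al. (2025) design description-length objectives for transformers that become optimal as the model's resources grow. Closest to our question, Musat (2026) relates weight norm to Kolmogorov complexity for looped networks. That result uses fixed-precision weights and networks that grow with the program, and it loses a logarithmic factor in the complexity.

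Our starting point is an idea of Czarnecki et al. (2019). They treat a few parameters as *inputs* to the rest of the network, make the rest a universal approximator, and so find any pattern on a section of the loss surface. We make the rest a universal *machine*, so that every computable sequence appears along the axis of one weight. Reading the digits of a weight as a tape goes back to Siegelmann and Sontag (1994).

A section has probability zero, so the difficulty is to thicken it. The machine must run forever although every weight, including every nominal zero, is slightly wrong. Turing completeness results for finite networks prescribe exact weights (Siegelmann and Sontag, 1995; Kilian and Siegelmann, 1996; see Bournez et al., 2026, for recent work). The LSTM counters of Weiss et al. (2018) treat gates as fully saturated. The analytic simulations of Graça et al. (2008) tolerate bounded additive errors, whereas the error caused by a wrong weight grows with the state. There is also reason for pessimism: noise reduces bounded networks to finite automata (Maass and Orponen, 1998), and Moore (1998) conjectured that universality is never generic in finite dimensions.

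We give a simulation whose numbers grow geometrically, at two different rates, so that all its errors are summable. It works on a whole box of parameters and answers the question affirmatively, with only an additive constant lost in the complexity.

## 2 Weights as programs

We study an autoregressive LSTM with $m$ cells, no peepholes and no output activation (see Greff et al., 2017, for these variants). Its tokens are $0$, $1$, a blank $\bot$ and a start symbol $\triangleright$. From $c_0=h_0=0$ and $a_0=\triangleright$ it computes

$$
\begin{aligned}
(z^i,z^f,z^o,z^g)&=Wh_{t-1}+e(a_{t-1})+b,\\
c_t&=\mathrm{sig}(z^f)\odot c_{t-1}+\mathrm{sig}(z^i)\odot\tanh(z^g),\\
h_t&=\mathrm{sig}(z^o)\odot c_t,\\
a_t&=\arg\max\,(Vh_t+b').
\end{aligned}
\tag{1}
$$

Here $\mathrm{sig}$ is the logistic function, $e$ is a token embedding, and ties are broken by a fixed rule. We call all four blocks of $z$ *gates*, and the entries of $c_t$ *contents*. The *output* is the finite or infinite bit string obtained by merging repeated tokens and then deleting $\bot$ and $\triangleright$, as in Graves et al. (2006).

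The entries of $\theta=(W,V,e,b,b')$ are independent centred Gaussians with arbitrary positive rational variances. They are the only source of randomness. We write

$$\mu(x)=\Pr_\theta[\text{the output begins with }x].$$

Fix a universal monotone Turing machine $\mathcal T$, which reads a one-way program tape and prints bits. Solomonoff's prior $M(x)$ is the probability that its output begins with $x$ when the tape holds fair coin flips. A *semimeasure* is a non-negative function on strings with $\nu(\emptyset)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. We use two classical facts.

* Every lower semicomputable semimeasure is at most a constant times $M$. For a computable probability measure $\nu$ of prefix complexity $K(\nu)$, one has $M\ge2^{-K(\nu)-O(1)}\nu$ (Zvonkin and Levin, 1970; Hutter, 2005).
* Machines with finitely many counters, which can be incremented, decremented and tested, simulate every Turing machine (Minsky, 1967).

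We begin with the gadget from which everything is built. One cell counts down while dictating all the gates, and then passes control to another. Computing with durations in this way is familiar from hybrid systems (Asarin et al., 1995).

Declare each cell to be a *timer* or a *gauge*. A timer $\tau$ is given:

* a token;
* one or two *exits* $(r,\sigma)$, each consisting of a gauge $r$ and a *successor* timer $\sigma\ne\tau$;
* an *action* on every cell, which is $+1$, $-1$, *hold* or *clear*.

A timer acts on itself by $-1$. It holds its gauges, its successors and their gauges. A successor of a successor of $\tau$ is neither $\tau$ nor a successor of $\tau$. If $\tau$ has two exits, their successors are distinct, and their gauges are distinct and belong to no other timer.

These data define *nominal* matrices $W$ and $V$. The column of a timer $\tau$ has the following entries in the rows of cell $j$.

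| Gate of $j$ | Nominal weight from $\tau$ |
|---|---|
| $f$ | $-100$ if $\tau$ clears $j$, otherwise $100$ |
| $i$ | $100$ if the action is $\pm1$, otherwise $-100$ |
| $g$ | $100$ if the action is $+1$, otherwise $-100$ |
| $o$ | $100$ if $j$ is $\tau$ or a gauge of $\tau$; $-1$ if $j$ is a successor of $\tau$; otherwise $-100$ |

In $V$, a timer has weight $100$ on its own token. For each exit $(r,\sigma)$, the weight $W[o_\sigma,r]$ from $r$ to the output gate of $\sigma$ is $2$. All other nominal weights are $0$.

We say that $\tau$ is *in charge* if $h$ is within $1$, in every coordinate, of the vector that equals $c$ on $\tau$ and its gauges and vanishes elsewhere. The *level* of a successor $\sigma$ is defined from the actual weights by

$$\lambda_\sigma=\sum_{r\text{ gauge of }\tau}\frac{W[o_\sigma,r]}{|W[o_\sigma,\tau]|}\,c_r .$$

**Lemma 1.** *Let $s$ be sufficiently large in terms of $m$. Suppose that $W$ and $V$ are entrywise within $10^{-3}$ of nominal, and that the entries of $e,b,b'$ have magnitude at most $2s^{1/4}$. Let $\tau$ be in charge, let $\rho$ be the largest content of its gauges, and let $\sigma$ be its successor of highest level $\lambda$. Assume that:*

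*(a) all contents have magnitude at most $s^5$, the gauges of $\tau$ and $\sigma$ have non-negative contents, and $\rho\ge s/2$;*

*(b) $c_\tau\ge100\rho$, and $c_\sigma$ is at least $100$ times the content of each gauge of $\tau$ or $\sigma$;*

*(c) the other successor, if there is one, has level at most $\lambda-s$.*

*Put $D=c_\tau-\lambda$. Then $\sigma$ is in charge at a later time. At that time, up to an error of $2\sqrt s$, each cell cleared by $\tau$ or $\sigma$ has content $0$, and every other content has changed by $D$, $-D$ or $0$, according to the action of $\tau$. The tokens produced meanwhile are a run of the token of $\tau$ followed by a run of the token of $\sigma$.*

*Proof.* The tolerance on the weights gives $1.99\rho\le\lambda\le2.01\rho$.

Call a gate *settled* if its pre-activation has magnitude at least $\sqrt s/2$. Its value is then within $2e^{-\sqrt s/2}$ of its limit. We will follow at most $2s^5$ steps, during which contents have magnitude at most $3s^5$. For large $s$, treating settled gates as exact therefore causes a total error below $1$ in each content and each entry of $h$. Errors of size $O(1)$ in $h$, together with $e,b,b'$, contribute $O(s^{1/4})$ to any pre-activation or logit.

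*The countdown.* From now on $c_\tau$ denotes the current content. Write $y=h_\sigma$, and let $t^*$ be the first time at which $y>\rho/10$. We show by induction that up to and including time $t^*$:

* the contents follow the actions of $\tau$;
* $h$ is as in the definition of being in charge, except for the entry $y\ge-1$;
* $c_\tau\ge\lambda-\sqrt s-3$.

Consider a time before $t^*$, so that $c_\tau\ge1.9\rho$. Any gate with nominal weight $\pm100$ from $\tau$ receives a contribution of magnitude at least $99c_\tau$ from $\tau$, and at most $15\rho$ from everything else. It is settled as the table prescribes. For the same reason, the token is that of $\tau$.

Only the output gates of the successors remain. For $\sigma$ we have

$$z^o_\sigma=|W[o_\sigma,\tau]|\,(\lambda-c_\tau)+W[o_\sigma,\sigma]\,y+O(s^{1/4}).\tag{2}$$

For the other successor, the same formula holds with its own level and a negative coefficient of $y$. By (c), that gate is settled and closed.

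While $c_\tau\ge\lambda+\sqrt s$, equation (2) inductively keeps the gate of $\sigma$ settled and closed, and $y\le1$. Once $c_\tau\le\lambda-\sqrt s$, the gate is settled and open, so the next time is $t^*$. Since $c_\tau$ falls at unit rate, this completes the induction. It also shows that $t^*$ is finite and that $|c_\tau-\lambda|\le\sqrt s+3$ at time $t^*$.

*The first step of the hand-over.* At time $t^*$ we know only that $\rho/10<y\le c_\sigma$. The token is that of $\tau$ or of $\sigma$, since one of their logits is at least $49(c_\tau+y)$ and all other logits are below $c_\tau+y$.

By (2), the output gate of $\sigma$ is settled and open in the next step. That of the other successor stays closed, as before. Apart from $\tau$ and the gauges of $\tau$ and $\sigma$, every remaining cell has on its output gate a nominal weight $-100$ from $\tau$ and a negative weight from $\sigma$. These gates are settled and closed too.

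If neither timer clears a cell, the two columns agree on its forget gate, which is settled and open. Its content therefore changes by $O(1)$, whatever its other gates do. A cell cleared by $\tau$ keeps content $O(1)$.

*The second step.* At time $t^*+1$ the entry $h_\sigma$ is within $1$ of $c_\sigma$. The only other entries that can exceed $1$ in magnitude are $h_\tau\in[-1,2.1\rho]$ and those of at most four gauges. By (b), $\tau$ contributes at most $2.2c_\sigma$ to any gate or logit, and the gauges at most $0.1c_\sigma$.

Hence the token is that of $\sigma$, and every gate with nominal weight $\pm100$ from $\sigma$ is settled as $\sigma$ prescribes. The output gate of a successor of $\sigma$ has a negative weight from $\tau$, so its pre-activation is below $-c_\sigma/2$. Thus $\sigma$ is in charge at time $t^*+2$, and the cells that it clears have been cleared. The total error in each content is at most $\sqrt s+O(1)$. ∎

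We next describe the machines that timers can run. A *threshold machine* has positive integer counters $n_0,\dots,n_d$, all initially $1$, of which $n_0$ never changes. Each instruction may print a bit. It then makes a comparison, adds fixed numbers $\delta_i\in\{-1,0,1\}$ to the counters, and jumps to one of two targets according to the comparison.

An ordinary instruction asks whether $2n_i>3n_0$ for some fixed $i$, that is, whether $n_i\neq 1$. One special instruction, the *query*, asks whether $n_1>\omega n_2$, where $\omega$ is a real number called the *threshold*. A run is *clean* if $|n_1-\omega n_2|\ge1/2$ at every query.

A test of $n_0$ serves as an unconditional jump, with an arbitrary unused target. By inserting such jumps, we may assume that the two targets of an instruction differ from each other and from the instruction itself. Halting is replaced by an idle loop. Fix the interval $I=[1,1+10^{-4}]$.

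**Theorem 1.** *Every threshold machine is run by a whole box of networks, with one weight supplying the threshold. Precisely, for every such machine and all sufficiently large $m$, there are a compact box of parameters $\mathcal B=J\times\mathcal B'$ with non-empty interior, where $J$ is the range of a single weight $u$, and a continuous function $\omega:\mathcal B\to\mathbb R$, such that:*

1. *for each point of $\mathcal B'$, the map $u\mapsto\omega$ is affine with slope in $[0.4,0.6]$, and its range contains $I$;*
2. *if $\theta\in\mathcal B$ and the run with threshold $\omega(\theta)$ is clean, then the network and the machine have the same output.*

*Proof.* *Wiring.* Each instruction gets its own block of cells. The block has three gauges $S,R_1,R_2$ and a chain of timers

$$E\to X_1\to\dots\to X_{400(d+1)}\to Y\to Z .$$

Every timer except $Z$ has one exit, with gauge $S$, to the next timer in the chain. The exits of $Z$ are $(R_1,E_1)$ and $(R_2,E_2)$, where $E_1$ and $E_2$ begin the blocks of the "yes" and "no" targets. The $X$ cells store $400$ copies of each counter, and $X_1$ is a copy of $n_0$. Let $v_i$ be the content of the first copy of counter $i$ when $E$ takes charge.

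The token of $E$ is the bit printed by the instruction, if any. All other tokens are $\bot$. The actions are as follows, and any action not yet specified is *hold*.

* $E$ clears every cell other than itself and the cells $S$ and $X$ of its block.
* As an $X$ cell counts down, it can add approximately its content to any chosen cells, or subtract it. With $400$ copies, we can thus load any integer combination of the $v_i$ with coefficients of magnitude at most $400$. We load:
  * $8(v_i+\delta_iv_0)$ into each copy of counter $i$ in both target blocks;
  * $400\sum_iv_i$ into $Z$, $E_1$ and $E_2$;
  * $(2v_i,3v_0)$ into $(R_1,R_2)$ for a test of $n_i$, or $(v_1,v_2)$ for the query.
* $X_1$ also acts by $+1$ on $Y$ and on the gauges $S$ of both target blocks. The timer $Y$ acts on those two gauges by $-1$.

This wiring obeys the rules stated before Lemma 1. All further cells are gauges that belong to no timer. We need one of them, the *clock*, for the start-up.

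*Branching.* The levels at $Z$ have the form $\lambda_j=\kappa_{j1}c_{R_1}+\kappa_{j2}c_{R_2}$, where $\kappa_{jl}=W[o_{E_j},R_l]/|W[o_{E_j},Z]|$. Therefore

$$\lambda_1-\lambda_2=(\kappa_{11}-\kappa_{21})(c_{R_1}-\omega_Zc_{R_2}),\qquad \omega_Z=\frac{\kappa_{22}-\kappa_{12}}{\kappa_{11}-\kappa_{21}} .\tag{3}$$

For weights within $10^{-3}$ of nominal, $\kappa_{11}-\kappa_{21}\ge1.9$ and $\omega_Z\in[0.99,1.01]$.

In the block of the query, define $\omega=\omega_Z$ and $u=W[o_{E_2},R_2]$, and let $J=[2-10^{-3},2+10^{-3}]$. Then $\omega$ is affine in $u$, with slope between $0.49$ and $0.51$. If the other weights in (3) are within $10^{-5}$ of nominal, its value at $u=2$ is within $10^{-4}$ of $1$. This gives the first claim.

*The invariant.* We choose a large integer $\Gamma$, depending only on the machine, and then a much larger integer $s_0$. When $E$ takes charge for the $k$-th executed instruction, $k=0,1,\dots$, let $s_k$ be the content of its gauge $S$ and put $U_k=v_0$. We claim that $c_E\ge U_k$, that the copies of each counter agree to within $s_k$, and that

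$$s_k\ge1.9^ks_0,\qquad U_k\le 2\cdot9^k\,\Gamma s_0,\qquad \frac{s_k}{U_k}\le\frac{2\cdot0.3^k}{\Gamma},\qquad\Big|\frac{v_i}{U_k}-n_i\Big|\le\frac1{100}.\tag{4}$$

For $k=0$ we let $s_0$ stand for the chosen integer, from which the actual content will differ by less than $1$.

Assume the claim up to $k$, and apply Lemma 1 with $s=s_k$ to the timers of the block in turn. Implied constants below depend only on the machine.

Since $n_i\le k+1$, all contents are $O((k+1)U_k)$, which is at most $s_k^5$ for large $s_0$. Every timer has content at least $0.9U_k$ by the time its predecessor takes charge, while $S$ stays at $s_k+O(\sqrt{s_k})$. The gauges $R_1,R_2$ are loaded with positive amounts of at most $3\sum_iv_i+O(s_k)$, against $400\sum_iv_i+O(s_k)$ in $Z,E_1,E_2$. So (a) and (b) hold throughout when $\Gamma$ is large.

Condition (c) concerns only $Z$. Let $(A,B)$ be $(2n_i,3)$ for a test and $(n_1,n_2)$ for the query. In both cases $|A-\omega_ZB|\ge1/2$, and the sign of $A-\omega_ZB$ is the outcome of the comparison. For a test this follows from $\omega_Z\in[0.99,1.01]$, and for the query from cleanness. By (4), $c_{R_1}/U_k$ and $c_{R_2}/U_k$ are within $0.03$ of $A$ and $B$. By (3), the levels then differ by more than $U_k/2\ge s_k$, in the correct direction. Control passes to the correct block.

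Each $X$ cell transfers its content up to $O(s_k)$, so the new contents are

$$v_i'=8(v_i+\delta_iU_k)+O(s_k),\qquad U_{k+1}=8U_k+O(s_k)\in[7U_k,9U_k].$$

The new $E$ holds more than $U_{k+1}$. Copies of one counter receive identical actions, so they agree to within $O(\sqrt{s_k})$.

The new gauge $S$ gains the same amount as $Y$, and then loses that amount less the level at which $Y$ stops. What remains is this level, up to $O(\sqrt{s_k})$. Hence $s_{k+1}\in[1.9s_k,2.1s_k]$, and the first three bounds in (4) follow. Finally,

$$\frac{v_i'}{U_{k+1}}=\frac{v_i}{U_k}+\delta_i+O\!\Big(\frac{(k+1)\,0.3^k}{\Gamma}\Big).$$

These errors sum to $O(1/\Gamma)$ over the *entire* run. With an initial error of $O(1/\Gamma)$, this proves the last bound.

*Start-up.* It remains to reach the case $k=0$ from the zero state. Put $N=800(d+1)\Gamma s_0$. In the first block we want contents $s_0$ in $S$, $\Gamma s_0$ in each $X$, and $N/2$ in $E$. We want $N/2$ in the clock and $0$ elsewhere. Call these values $c_j^*$.

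Take $W,V$ nominal, $b=0$ and $\beta=s_0^{1/4}$. Choose the embeddings as follows.

* $e(\triangleright)$ gives cell $j$ the values $z^f=z^i=\beta$ and $z^g=\operatorname{artanh}(c^*_j/N)$. It gives $z^o=\beta$ to the clock and $z^o=-\beta$ to all other cells.
* $e(\bot)$ gives $z^f=\beta$, $z^i=-\beta$ and $z^g=0$. It gives $z^o=\beta$ to $E$ and $S$ of the first block and $z^o=-\beta$ to all other cells.
* $e(0)=e(1)=0$.

Let $b'$ be $1$ on $\triangleright$, $0$ on $\bot$ and $-1$ on the bits. Change the weight from the clock to the logit of $\triangleright$ to $-4/(2N-1)$, which is well within the tolerance of Lemma 1.

If the sigmoid gates were exact, the contents at time $t\le N$ would be $tc_j^*/N$, and the logit of $\triangleright$ would be $1-2t/(2N-1)$. The token would change from $\triangleright$ to $\bot$ at time $N$. At time $N+1$, the timer $E$ would be in charge with contents $c^*$.

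By induction on $t$, the sigmoid pre-activations stay within $1$ of $\pm\beta$. All deviations from this description are then at most $\mathrm{poly}(N)e^{-\beta/2}$, uniformly in $u\in J$. For large $s_0$ they are far below the smallest logit margin, $1/(2N-1)$.

The start-up lasts finitely many steps and has no ties. By continuity and compactness of $J$, it still succeeds, with state errors below $1/2$, when all parameters other than $u$ move by at most some $\varepsilon\in(0,10^{-5}]$. This defines $\mathcal B'$.

Only the timers $E$ produce bits, and their runs are separated by blanks. The two outputs therefore agree. ∎

The network can compare its own weight with any fraction, provided that the fraction is not too close. We now turn this ability into a supply of exactly fair bits, losing a constant factor once rather than at every bit.

**Theorem 2.** *The Gaussian prior of a sufficiently large network is universal. Precisely, there is an absolute constant $m_0$ such that, for every $m\ge m_0$ and every choice of variances, there is a constant $C$ with*

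$$C^{-1}M(x)\le\mu(x)\le C\,M(x)\qquad\text{for all }x\in\{0,1\}^*.$$

*Proof.* *Lower bound.* We use a symmetric Cantor set of positive measure. Let $I_\emptyset=I$. For a string $p$ of length $j$, remove from $I_p$ the open middle interval of length $4^{-j-1}|I|$, and call the left and right pieces $I_{p0}$ and $I_{p1}$. The total length removed is

$$\sum_{j\ge0}2^j4^{-j-1}|I|=|I|/2.$$

Let $\mathcal C$ be the set that remains. By symmetry, $\mathcal C\cap I_p$ has measure $2^{-|p|}|I|/2$. Thus the *address* of a uniform point of $\mathcal C$, the sequence of its left and right choices, consists of independent fair bits.

Consider a threshold machine that simulates $\mathcal T$ and remembers the program prefix $p$ read so far. When $\mathcal T$ requests a bit, the machine computes integers $n_1$ and $n_2\ge4^{|p|+1}/|I|$ such that $n_1/n_2$ is the midpoint of $I_p$. It then makes the query, and supplies $0$ if $n_1>\omega n_2$ and $1$ otherwise.

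If $\omega\in I_{p0}\cup I_{p1}$, this is the next bit of the address, and

$$|n_1-\omega n_2|\ge n_2\cdot\tfrac12\,4^{-|p|-1}|I|\ge\tfrac12 .$$

So for $\omega\in\mathcal C$ the run is clean, and it prints the output of $\mathcal T$ on the address of $\omega$.

Apply Theorem 1 to this machine. The Gaussian density is at least some $\pi_0>0$ on $\mathcal B$. Integrating first over $u$, and using that the slope of $\omega$ is at most $1$, we obtain

$$\mu(x)\ge\pi_0\,\mathrm{vol}(\mathcal B')\,\frac{|I|}{2}\,M(x).$$

*Upper bound.* Clearly $\mu$ is a semimeasure. For a fixed token history, the logits are computable continuous functions of $\theta$, in which $b'$ enters additively. Ties therefore have probability zero.

The parameters that produce a given finite token sequence without ties are described by finitely many strict inequalities between computable functions. They form a computably enumerable union of rational boxes. Taking the union over all token sequences whose output begins with $x$ shows that $\mu(x)$ is lower semicomputable, uniformly in $x$. Hence $\mu\le CM$. ∎

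**Observation 1.** *Every computable sequence is generated exactly on a set of parameters with non-empty interior. If $\mathcal T$ prints it after reading only the program $p$, this set has prior mass $\Omega(2^{-|p|})$.*

*Proof.* For $\theta\in\mathcal B$ with $\omega(\theta)\in I_p$, all $|p|$ queries are clean and return $p$. Moreover $|I_p|\ge2^{-|p|}|I|/2$. ∎

In particular, *every* segment across $\mathcal B$ in the direction of $u$ passes through all computable sequences.

**Observation 2.** *Bayesian prediction with the network learns every computable source. On every string, its cumulative log-loss exceeds that of a computable measure $\nu$ by at most $K(\nu)+O(1)$ bits.*

*Proof.* Given $x$ and that a further bit is printed, the posterior probability that this bit is $a$ equals $\mu(xa)/(\mu(x0)+\mu(x1))$. This is at least $\mu(xa)/\mu(x)$. The product of the predictions along a string $x$ is therefore at least $\mu(x)\ge2^{-K(\nu)-O(1)}\nu(x)$. ∎

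A similar bound holds for guessing and checking. Suppose that before each bit of a sequence $\zeta$ with program $p$, we draw fresh weights conditioned on reproducing the past and predict their next bit. The expected number of failures over all time is

$$\sum_{n\ge1}\Big(1-\frac{\mu(\zeta_{1:n})}{\mu(\zeta_{1:n-1})}\Big)\le-\ln\lim_{n\to\infty}\mu(\zeta_{1:n})\le|p|\ln2+O(1).$$

**Observation 3.** *The marginal likelihood $\mu$ is not computable.*

*Proof.* We use the usual diagonal argument. If $\mu$ were computable, then for each $x$ we could find a bit $a$ with $\mu(xa)<\frac23\mu(x)$. Iterating would give a computable sequence of prior mass zero, contradicting Observation 1. ∎

This explains the blank token. A lower semicomputable probability measure is computable, so no computable model that always goes on printing bits can satisfy Theorem 2.

One may ask whether the result depends on leaving the cell output unsquashed. We needed large entries of $h$ to drive smooth gates towards saturation. If the gates saturate exactly, the squashing can stay and the argument becomes much shorter.

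**Observation 4.** *Theorem 2 also holds with $h_t=\mathrm{sig}(z^o)\odot\tanh(c_t)$, provided that $\tanh$ is replaced throughout by $H(z)=\max(-1,\min(1,z))$ and $\mathrm{sig}$ by $(1+H)/2$.*

*Proof.* We store counters in cells, as Weiss et al. (2018) do. The *data cells* are one accumulator and, for each counter, a cell holding $2n_i-3$. Split the instructions into elementary steps. Each step has a token, and it holds, clears or adds $\pm1$ to each data cell. It opens the output gate of one data cell whose content has magnitude at least $1$, by default that of $n_0$. The next step can branch on the sign of this cell.

For each elementary step $q$ and each sign there is a *control cell*, which represents the step that follows $q$ on that sign. Its forget gate is $0$, its candidate and output gate are $1$, and its input gate has pre-activation

$$\pm2\sum_{j\text{ data}}h_j+4\Big(\sum_{j\text{ represents }q}h_j-1\Big).$$

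Inductively exactly one control cell is on. It sets the data gates and the token through weights $\pm2$. The embedding of $\triangleright$ creates the first configuration. All gates can be saturated with margin $1$, and $h$ has only two non-zero entries, both $\pm1$. The run is therefore unchanged if every parameter moves by at most $10^{-3}$.

Now add one further elementary step, whose control cell has weight $u\in[0.4,0.6]$ on the candidate of the accumulator. Enter it only through one unconditional jump, with the cell of $n_0$ visible, and give it the token $\bot$. It then always adds the same number $\alpha$, which is $u$ plus an offset of magnitude at most $3\cdot10^{-3}$ that does not depend on $u$.

Put $\omega=2\alpha$. Using spare counters for the loops, implement the query by clearing the accumulator, adding $\alpha$ to it $4n_2$ times, and subtracting $1$ from it $2n_1$ times. The result is $2(\omega n_2-n_1)$, which has magnitude at least $1$ in a clean run. Since $\omega$ is affine in $u$ with slope $2$ and its range contains $I$, the proof of Theorem 2 applies with a different constant. ∎

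## 3 Conclusions

We turned one weight of a recurrent network into the program tape of the others, and made the construction survive a perturbation of every parameter. For one LSTM of fixed size with Gaussian weights:

* Turing completeness holds on a set of positive probability;
* the induced prior over outputs is Solomonoff's, up to constant factors;
* every computable sequence occupies a region of positive volume;
* Bayesian prediction has regret at most $K(\nu)+O(1)$ against every computable source $\nu$, and the marginal likelihood is incomputable.

These are statements about the prior, and they say nothing about what gradient descent finds. The constant $C$ is enormous, the simulation is extremely slow, and the arithmetic is exact. We have not covered plain recurrent networks, transformers, or the smooth LSTM with squashed output. The state of the last of these stays bounded, and we do not know whether its prior is universal.
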